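# Private Distance Queries in Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a private dataset $X\subset\mathbb R^d$ of $n$ points, a distance query asks for $\sum_{x\in X}\|x-y\|$. Backurs, Lin, Mahabadi, Silwal and Tarnawski gave differentially private data structures for the $\ell_1$ and $\ell_2$ norms whose additive error barely depends on $n$. We ask what is possible for an *arbitrary* norm, with no multiplicative error, and answer the question in every fixed dimension.

For every norm in dimension $d\le3$, all queries in a ball of radius $R$ can be released under pure $\varepsilon$-DP with maximum error $O(R/\varepsilon)$, the cost of a single query. For $d\ge4$, the optimal error for the worst norm is, up to logarithmic factors,
$$\frac R\varepsilon\,(\varepsilon n)^{\rho_d},\qquad \rho_d=\frac12-\frac1d-\frac1{2(d-1)}.$$
The lower bound also holds for approximate DP. The main tool is a Fourier estimate for smoothed norms. In particular, every norm on $\mathbb R^3$ agrees on its unit ball with the Fourier transform of a measure of universally bounded total variation.

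## 1 Introduction

The sum of distances from a query to a dataset is a basic measure of similarity, and it is also the $1$-median objective. Huang and Roth (2014) studied its private release. Backurs et al. (2024) showed that for $\ell_1$ and $\ell_2$, a small multiplicative error allows an additive error that is only polylogarithmic in $n$. They asked whether their multiplicative error is needed.

Their method splits $\ell_1$ into one-dimensional problems and reaches $\ell_2$ through an embedding. It says little about other norms, even in very low dimension. Already $\ell_\infty^3$ does not embed isometrically in $L_1$, and any fixed distortion becomes an additive error linear in $n$. This suggests the following question.

> *Does being a norm suffice for distance sums to be released with additive error essentially independent of $n$? If not, how bad can a norm be?*

### 1.1 Our Results

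**Definitions.** Two datasets of size $n$ are neighbors if one arises from the other by replacing a point.

**Definition 1.1** (Dwork et al., 2006). An algorithm $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(X)\in O]\le e^\varepsilon\Pr[M(X')\in O]+\delta$ for all neighbors $X,X'$ and all events $O$. It is $\varepsilon$-DP if $\delta=0$.

**Function release.** A norm $N$ on $\mathbb R^d$ is public. The data and the queries lie in its ball of radius $R$. A private algorithm publishes a function $\mathcal D$ approximating
$$F_X(y)=\sum_{x\in X}N(y-x).$$

**Definition 1.2** (Error). The *uniform error* is $\sup_X\mathbb E\sup_y|\mathcal D(y)-F_X(y)|$. The *per-query error* is $\sup_{X,y}\mathbb E|\mathcal D(y)-F_X(y)|$.

Backurs et al. use per-query error. Our upper bounds hold for uniform error and our lower bounds for per-query error.

Throughout, $0<\varepsilon\le1$ and $m=\varepsilon n\ge2$. The constants in $O,\Omega,\lesssim,\asymp$ depend only on $d$, and never on the norm. The notation $\tilde O$ also hides powers of $\log n$.

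| Dimension | Best prior bound for all norms | Our upper bound | Lower bound |
|---|---|---|---|
| $3$ | $\tilde O(m^{1/2})$ | $O(1)$ | $\Omega(1)$ |
| $4$ | $\tilde O(m^{1/2})$ | $\tilde O(m^{1/12})$ | $\tilde\Omega(m^{1/12})$ |
| $5$ | $\tilde O(m^{1/2})$ | $\tilde O(m^{7/40})$ | $\tilde\Omega(m^{7/40})$ |
| $d\ge4$ | $\tilde O(m^{1/2})$ | $\tilde O(m^{\rho_d})$ | $\tilde\Omega(m^{\rho_d})$ |

*Table 1: Additive error under $\varepsilon$-DP, in units of $R/\varepsilon$. The prior bound follows from Fitzsimons (2026) or Zou (2026). The $\Omega(1)$ entry is the standard bound for one counting query.*

**Discussion of Theoretical Results.** The answer changes between dimensions three and four.

**Theorem 1.3** (Informal; see Theorems 5.2 and 6.4). *Every norm on $\mathbb R^d$ has an $\varepsilon$-DP data structure with uniform error $O(R/\varepsilon)$ if $d\le3$, and $\tilde O(Rm^{\rho_d}/\varepsilon)$ if $d\ge4$.*

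**Theorem 1.4** (Informal; see Theorem 7.1). *For each $d\ge4$ there is a single norm on $\mathbb R^d$ that forces per-query error $\tilde\Omega(Rm^{\rho_d}/\varepsilon)$ for all large $m$, even under $(\varepsilon,\varepsilon/10^4)$-DP.*

Under approximate DP, a fixed multiplicative slack allows polylogarithmic additive error for every norm (apply Ghazi et al. (2025) on a grid). So there are norms for which multiplicative error is necessary to reach such accuracy, and they first appear in dimension four.

## 2 Technical Overview

**Smoothing via the Log-Laplace Transform.** If $f$ has an integrable Fourier transform, then $\sum_xf(y-x)$ can be released with error independent of $n$. We smooth $N$ by replacing the maximum over its dual ball with a soft maximum. The result splits into bumps supported on ellipsoids given by its Hessian. Convexity bounds the total volume of the thin ellipsoids. Homogeneity keeps the gradient near the boundary of the dual ball, which bounds the sum of the reciprocal volumes. These two bounds give the following.

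**Theorem 2.1** (Informal; see Theorem 4.2). *On its unit ball, every norm is within $\tilde O(1/T)$ of a convex function of Fourier mass $O(1+T^{(d-1)\rho_d})$.*

Since $\rho_3<0$, this handles dimension three.

**The Remainder via Private Anchors.** For $d\ge4$ we take $T\asymp m^{1/(d-1)}$. The remainder is uniformly small and is a difference of convex functions. A crude private estimate identifies $O(m)$ *anchor* queries from which all other queries can be interpolated. We release the values at the anchors and the interpolation errors separately. The smooth part, the anchors and the interpolation errors each cost $\tilde O(m^{\rho_d}/\varepsilon)$.

**Lower Bounds via Chipped Rims.** We flatten many small caps of a paraboloid and then remove random chips along their rims. The scales are chosen so that the Fourier transforms of the chips fill a constant fraction of a large ball. The resulting distance kernel is far from every kernel of low rank.

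### 2.1 Outline of the Paper

Section 3 reviews earlier work. Section 4 proves the Fourier estimate. Sections 5 and 6 give the data structures, and Section 7 gives the lower bound.

## 3 Related Work

The strongest earlier bound we know for an arbitrary norm comes from generic query release on a grid. The square-root rate is due to Hardt and Rothblum (2010) for approximate DP and to Fitzsimons (2026) for pure DP. We use Zou's efficient version and the smoothing lemma behind it.

**Theorem 3.1** (Zou, 2026, Theorem 2). *Let $\mathcal Q$ be a finite family of functions from a finite set $U$ to $[0,1]$, and let $0<\beta<1/2$. There is a polynomial-time $\varepsilon$-DP algorithm that, given a multiset $X$ of $n$ records, outputs a distribution $\hat p$ on $U$ such that, with probability $1-\beta$,*
$$\max_{q\in\mathcal Q}\Big|n\,\mathbb E_{\hat p}\,q-\sum_{x\in X}q(x)\Big|\lesssim\sqrt{n\log(2|U|/\beta)\log(2|\mathcal Q|)/\varepsilon}.$$

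**Lemma 3.2** (Zou, 2026, Section 2.4). *Let $f:\mathbb R\to(0,1]$ be twice differentiable with $(\log f)''\ge-r^2$. Let $\lambda\ge r$ and $p\in(0,1)$. Let $L$ be Laplace with scale $1/\lambda$ with probability $p$, and $0$ otherwise. Then $s\mapsto\log\mathbb Ef(s+L)$ is $(\lambda+r\sqrt{2\log(4/p)})$-Lipschitz.*

**Other Works on Geometric Queries.** Liu et al. (2024) removed the multiplicative error for $\ell_1$. Muthukrishnan and Nikolov (2012) beat the square-root rate in mean squared error for range spaces with polynomial shatter function. That hypothesis fails for general balls, since translates of one convex body in $\mathbb R^3$ can have infinite VC dimension (Naszódi and Taschuk, 2010). Factorization mechanisms and spectral lower bounds, both of which we use, are developed by Nikolov, Talwar and Zhang (2013) and Edmonds, Nikolov and Ullman (2020).

**Convex Geometry.** Kalton, Koldobsky, Yaskin and Yaskina (2007) found a threshold between dimensions three and four for embedding norms in $L_0$. It concerns the sign of the Fourier transform of $\log N$, whereas we need local Fourier integrability of $N$.

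Our smoothing is the log-Laplace transform used by Klartag (2006) and by Bubeck and Eldan (2015). Counting cells by comparing primal and dual volumes is an idea from polytope approximation (Arya, da Fonseca and Mount, 2012). The partition of unity follows Hörmander's construction for slowly varying metrics.

## 4 Fourier Approximation of Norms

Let $|\cdot|$ be the Euclidean norm and $B$ its unit ball.

**Remark 4.1** (Simplifications). For the upper bounds, we assume that $N\le|\cdot|$ and that data and queries lie in $B$. By John's theorem and scaling, this multiplies the error by $O(R)$. We also assume $d\ge3$, because norms in lower dimension extend to $\mathbb R^3$.

Let $\|f\|_{A(S)}$ be the infimum of the total variation of complex measures $\omega$ with $f(x)=\int e^{i\langle\xi,x\rangle}d\omega(\xi)$ on $S$. We omit $S$ when $S=\mathbb R^d$. This norm is invariant under invertible affine changes of variables.

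Suppose $f$ is smooth, its support is compact and has volume $v$, and its derivatives of each order $0\le k\le d$ are $O(\sigma^k)$. Then
$$\|f\|_A\lesssim\sqrt{\sigma^dv}.\tag{1}$$
To see this, rescale to $\sigma=1$, apply Cauchy–Schwarz with weight $(1+|\xi|^2)^d$, and use Plancherel's theorem.

Let $K\subseteq B$ be the dual unit ball, so that $N(x)=\max_{u\in K}\langle x,u\rangle$. Define
$$\Lambda(z)=\log\mathop{\mathbb E}_{u\sim\mathrm{Unif}(K)}e^{\langle z,u\rangle},\qquad N_T(x)=\frac{\Lambda(Tx)}T,\qquad \kappa=(d-1)\rho_d=\frac d2-2+\frac1d.$$

**Theorem 4.2.** *For $T\ge2$, the function $N_T$ is nonnegative, convex and $1$-Lipschitz, and $0\le N-N_T\lesssim(\log T)/T$ on $4B$. Furthermore:*

1. *If $d=3$, then $\|N\|_{A(4B)}\lesssim1$ and $\|N-N_T\|_{A(4B)}\lesssim T^{-1/6}$.*
2. *If $d\ge4$, then $\|N_T\|_{A(4B)}\lesssim T^\kappa$.*

Write $\|v\|_z^2=\nabla^2\Lambda(z)[v,v]$ and $V(z)=\|z\|_z^2$. We begin with standard local estimates. The first inequality appears in Kalai and Vempala (2006).

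**Lemma 4.3.** *For every $z$, with constants depending also on $k$:*

*(a) $0\le N(z)-\langle z,\nabla\Lambda(z)\rangle\le d$ and $V(z)\lesssim1$.*

*(b) $|D^k\Lambda(z)[v_1,\dots,v_k]|\lesssim\prod_i\|v_i\|_z$ for $k\ge2$.*

*(c) $|D^kV(z)[v_1,\dots,v_k]|\lesssim\prod_i\|v_i\|_z$ for $k\ge0$.*

*Proof.* Let $u$ have density proportional to $e^{\langle z,u\rangle}$ on $K$. The derivatives of $\Lambda$ at $z$ are the cumulants of $u$. In particular, $\nabla\Lambda(z)=\mathbb Eu\in K$ and $\|v\|_z^2=\operatorname{Var}\langle v,u\rangle\le|v|^2$. The law of $u$ is log-concave, so by Borell's lemma every affine function $\ell$ satisfies $(\mathbb E|\ell(u)|^k)^{1/k}\lesssim\mathbb E|\ell(u)|$. Expanding cumulants in centered moments and applying Hölder's inequality gives (b).

Let $u_0\in K$ attain $N(z)$. The field $(u-u_0)e^{\langle z,u\rangle}$ has nonnegative outward flux through $\partial K$. The divergence theorem therefore gives $\mathbb E\langle z,u_0-u\rangle\le d$. The variable $\langle z,u_0-u\rangle$ is nonnegative, so its second moment is $O(1)$. This proves (a).

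Finally, each term of $D^kV(z)[v_1,\dots,v_k]$ is a derivative of $\Lambda$ of order at least two, evaluated on $v_1,\dots,v_k$ and at most two copies of $z$. So (c) follows from (a) and (b). ∎

The next lemma is the main estimate.

**Lemma 4.4.** *Fix a smooth $\psi$ supported in $\{1/2\le|z|\le2\}$. For $t\ge1$, the function $f(z)=V(z)\psi(z/t)$ satisfies $\|f\|_A\lesssim t^{\kappa+1}$.*

*Proof.* **Step 1: splitting into bumps.** Put $g_z=\nabla^2\Lambda(z)+t^{-2}I$ and $E_z(r)=\{z+w:g_z[w,w]\le r^2\}$. By Lemma 4.3(b),
$$|\partial_wg_z[v,v]|\lesssim g_z[v,v]\,g_z[w,w]^{1/2}.$$
Taking $v=w$ shows that $s\mapsto g_{z+sw}[w,w]^{-1/2}$ is $O(1)$-Lipschitz. Integrating the inequality for general $v$ then gives a constant $0<c\le1/4$ such that $g_z/2\preceq g_{z'}\preceq2g_z$ whenever $z'\in E_z(c)$.

Choose a maximal set of points $z_j$ in the shell $\{t/2\le|z|\le2t\}$ for which the ellipsoids $E_{z_j}(c/10)$ are disjoint. By the comparison above, the ellipsoids $E_{z_j}(c/2)$ cover the shell. By a volume argument, the ellipsoids $E_j=E_{z_j}(c)$ have bounded overlap. They lie in $\Sigma=\{t/4\le|z|\le3t\}$.

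Let $\beta_j$ be an affine image of a fixed smooth bump, supported in $E_j$ and equal to $1$ on $E_{z_j}(c/2)$. Set $f_j=f\beta_j\prod_{i<j}(1-\beta_i)$, so that $f=\sum_jf_j$. Lemma 4.3(c), bounded overlap and $g_z\succeq t^{-2}I$ give
$$|D^kf_j[v_1,\dots,v_k]|\lesssim\prod_ig_{z_j}[v_i,v_i]^{1/2}.\tag{2}$$
Mapping $E_j$ affinely to $B$ and applying (1) yields $\|f_j\|_A\lesssim1$.

**Step 2: two volume bounds.** Let $\sigma_j^2=\operatorname{tr}g_{z_j}$. Since $\Delta\Lambda\ge0$ and $|\nabla\Lambda|\le1$, the divergence theorem on $3tB$ gives $\int_\Sigma\operatorname{tr}g_z\,dz\lesssim t^{d-1}$. Hence, for every $\sigma>0$,
$$\sum_{j:\,\sigma_j>\sigma}\operatorname{vol}E_j\lesssim t^{d-1}/\sigma^2.\tag{3}$$

The map $z\mapsto\nabla\Lambda(z)+z/t^2$ is injective and has Jacobian $\det g_z$. By Lemma 4.3(a), the point $\nabla\Lambda(z)\in K$ is within $d/|z|$ of a supporting hyperplane of $K$. So the map sends $\Sigma$ into the $O(1/t)$-neighborhood of $\partial K$, which has volume $O(1/t)$. Since $\det g_z\asymp(\operatorname{vol}E_j)^{-2}$ on $E_j$, we get
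$$\sum_j\frac1{\operatorname{vol}E_j}\lesssim\int_\Sigma\det g_z\,dz\lesssim\frac1t.\tag{4}$$

**Step 3: summing.** Let $\sigma_*=t^{-1/d}$. By (3), (4) and Cauchy–Schwarz, the number of $j$ with $\sigma_j>\sigma_*$ is $O(t^{(d-2)/2}/\sigma_*)=O(t^{\kappa+1})$. Each of them contributes $O(1)$.

Group the remaining bumps according to $\sigma/2<\sigma_j\le\sigma$, for $\sigma=\sigma_*,\sigma_*/2,\dots$. By (2) and bounded overlap, the sum over one group has $k$th derivatives $O(\sigma^k)$. By (1) and (3), its $A$-norm is $O(\sqrt{\sigma^{d-2}t^{d-1}})$. These bounds sum to $O(\sqrt{\sigma_*^{d-2}t^{d-1}})=O(t^{\kappa+1})$. ∎

*Proof of Theorem 4.2.* Convexity and the Lipschitz bound follow from $\nabla^2\Lambda\succeq0$ and $\nabla\Lambda\in K$. Let
$$V_t(x)=\frac{V(tx)}{t^2}=\frac{d^2}{dt^2}\Lambda(tx).$$
We have $\Lambda(0)=0$, and $\nabla\Lambda(0)=0$ by symmetry of $K$. By Lemma 4.3(a), $\frac d{dt}\Lambda(tx)\to N(x)$ as $t\to\infty$. Therefore
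$$N_T=\int_0^T\Big(1-\frac tT\Big)V_t\,dt,\qquad N-N_T=\int_0^\infty\min\Big(1,\frac tT\Big)V_t\,dt.\tag{5}$$
On $4B$ we have $0\le V_t\lesssim\min(1,t^{-2})$, which gives the pointwise bounds.

For $t\le1$, the function $V_t(x)=\nabla^2\Lambda(tx)[x,x]$ has uniformly bounded derivatives on $5B$. A smooth cutoff and (1) give $\|V_t\|_{A(4B)}\lesssim1$. For $t\ge1$, a dyadic partition of unity and Lemma 4.4 give
$$\|V_t\|_{A(4B)}=t^{-2}\|V\|_{A(4tB)}\lesssim t^{\kappa-1}.$$
Insert these bounds in (5), noting that $\kappa=-1/6$ for $d=3$ and $\kappa>0$ for $d\ge4$. ∎

## 5 Distance Queries in Dimension Three

For a matrix $M$, let $\gamma_2(M)$ be the least value of $\max_y|u_y|\cdot\max_x|v_x|$ over factorizations $M_{yx}=\langle u_y,v_x\rangle$. This is a norm. On rank-one matrices it equals the largest absolute entry, and for real matrices it does not matter whether complex vectors are allowed. Consequently,
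$$\gamma_2\big((f(y-x))_{y,x}\big)\le\|f\|_{A(S)}\quad\text{if every }y-x\text{ lies in }S.\tag{6}$$

Lemma 3.2 gives a pure version of the factorization mechanism.

**Lemma 5.1.** *For a finite real matrix $M$ with rows $Y$ and columns $U$, the sums $\sum_{x\in X}M_{yx}$ can be released under $\varepsilon$-DP with expected maximum error $O(\gamma_2(M)\log(2|Y||U|)/\varepsilon)$.*

*Proof.* Write $M=M_1M_2$, where the rows of $M_1$ have length at most $\gamma=\gamma_2(M)$ and the columns of $M_2$ have length at most $1$. Set $\lambda=\varepsilon/4$, $p=1/(2|U|)$ and $r=\lambda/\sqrt{2\log(8|U|)}$. Let $h$ be the histogram of $X$, let $L$ have independent coordinates as in Lemma 3.2, and let $g$ be a standard Gaussian vector. Release $M_2(h+L)+g/r$ and multiply by $M_1$.

At a fixed output, the Gaussian log-density has second derivative at least $-r^2$ in each coordinate of $h+L$. Condition on all but one coordinate of $L$ and apply Lemma 3.2. This shows that a unit change in one coordinate of $h$ changes the output density by a factor of at most $e^{\varepsilon/2}$. A replacement changes two coordinates, so the release is $\varepsilon$-DP.

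The expected error is at most $\gamma\,\mathbb E\|L\|_1+\gamma\sqrt{2\log(2|Y|)}/r$, and $\mathbb E\|L\|_1=2/\varepsilon$. ∎

**Theorem 5.2.** *For $d\le3$, every norm has an $\varepsilon$-DP data structure with uniform error $O(R/\varepsilon)$.*

*Proof.* Let $x_j$ denote $x$ rounded to a $2^{-j}$-net of $B$ of size $O(8^j)$, with $x_0=0$. For $j\ge1$ define
$$M_j(y,x)=N(y_j-x_j)-N(y_{j-1}-x_{j-1}).$$
This matrix has $2^{O(j)}$ distinct rows and columns. To bound its $\gamma_2$ norm, split $N=N_T+(N-N_T)$. By Theorem 4.2 and (6), the second part contributes $O(T^{-1/6})$.

By Lemma 4.3(b), the derivatives of $N_T$ of order at most three are $O(T^2)$ on $3B$. After a smooth cutoff, Cauchy–Schwarz with weight $(1+|\xi|^2)^3$ represents $N_T$ on $2B$ by a measure $\omega$ with $\int|\xi|\,d|\omega|\lesssim T^2$. For each $\xi$, the matrix
$$e^{i\langle\xi,y_j-x_j\rangle}-e^{i\langle\xi,y_{j-1}-x_{j-1}\rangle}$$
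is a sum of two rank-one matrices with entries $O(2^{-j}|\xi|)$. So the first part contributes $O(2^{-j}T^2)$. Taking $T=2^{1+j/3}$ gives $\gamma_2(M_j)\lesssim2^{-j/18}$.

For $1\le j\le\lceil\log_2n\rceil$, apply Lemma 5.1 to $M_j$ with privacy parameter $\varepsilon/(2j^2)$, and add the answers. This is $\varepsilon$-DP by composition. The exact answers telescope to $F_X(y)\pm O(1)$. The expected maximum noise is $O(\sum_jj^32^{-j/18}/\varepsilon)=O(1/\varepsilon)$. ∎

## 6 Distance Queries in Higher Dimensions

Let $d\ge4$ and set
$$T=2m^{1/(d-1)},\qquad G=N-N_T,\qquad\Phi=N+N_T.$$
By Theorem 4.2, $0\le G\le a$ on $4B$ for some $a\asymp(\log T)/T$. The function $\Phi$ is convex and $2$-Lipschitz.

### 6.1 Anchors

**Lemma 6.1.** *Let $S:\mathbb R^d\to\mathbb R$ be convex and $2$-Lipschitz, let $s\in\{1,2\}$, and let $k\ge1$. There is a set $Y\subset(s+1)B$ of $O(k)$ anchors such that every $y\in sB$ is a convex combination $\sum_{p\in Y}\lambda_{y,p}\,p$ with*
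$$J_yS:=\sum_{p\in Y}\lambda_{y,p}S(p)-S(y)\le3k^{-2/d}.$$

*Proof.* Let $b=k^{-2/d}$. By Bronshtein and Ivanov (1975), a convex body of diameter $O(1)$ in $\mathbb R^{d+1}$ contains a polytope with $O(b^{-d/2})$ vertices at Hausdorff distance at most $b$. Apply this to
$$\{(p,h):|p|\le s+1,\ S(p)\le h\le S(0)+10\}.$$
This body contains the ball of radius $b$ around $(y,S(y)+3b)$. Comparing support functions shows that the center of that ball lies in the polytope. Take $Y$ to be the projections of the vertices. ∎

For any such weights and any $x\in B$, define the interpolation error $r_y(x)=J_y[G(\cdot-x)]$. The functional $J_y$ is linear, and it is nonnegative on convex functions. Since $N$ and $N_T$ are both convex,
$$|r_y(x)|\le\min\{a,\ J_y[\Phi(\cdot-x)]\}.\tag{7}$$

**Lemma 6.2.** *If $Y\subset2B$ has $O(m)$ points and $U\subset B$ is finite, then $M=(G(y-x))_{y\in Y,x\in U}$ satisfies $\gamma_2(M)\lesssim\sqrt a\,m^{1/2-1/d}=\tilde O(m^{\rho_d})$.*

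*Proof.* By duality (Lee, Shraibman and Špalek, 2008), $\gamma_2(M)$ is the largest trace norm of $(\sqrt{p_yq_x}\,M_{yx})$ over probability vectors $p,q$. Fix $p,q$, and let $s_1\ge s_2\ge\cdots$ be the singular values of this matrix.

Given $k\ge1$, apply Lemma 6.1 on $2B$ to $S=\sum_xq_x\Phi(\cdot-x)$. Interpolating each row of $M$ from the anchors gives a matrix of rank at most $Ck$. By (7),
$$\sum_{i>Ck}s_i^2\le\sum_{y,x}p_yq_x\,r_y(x)^2\le a\max_yJ_yS\le3ak^{-2/d}.$$
Also $s_1\le a\lesssim\sqrt a$. Hence $s_i\lesssim\sqrt a\,i^{-1/2-1/d}$ for all $i$. Sum over the $O(m)$ nonzero singular values. ∎

### 6.2 Queries with Small Answers

The interpolation errors will form a large family of queries, each with a small true answer. We handle them by combining Theorem 3.1 with the active-set idea of Ghazi et al. (2025).

**Lemma 6.3.** *Let $\mathcal Q$ be a family of functions $U\to[0,1]$ with $|U|,|\mathcal Q|\le n^{O(1)}$, and let $1/\varepsilon\le\tau\le n^{O(1)}$. There is an $\varepsilon$-DP algorithm with the following guarantee. If $\sum_{x\in X}q(x)\le\tau$ for every $q\in\mathcal Q$, then with probability $1-O(1/n)$ it estimates all these sums within*
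$$\tilde O\Big(\sqrt{\tau/\varepsilon}+\frac n{\varepsilon\tau}\Big).$$

*Proof.* Attach to each record an independent uniform label $\theta\in\{1/n,2/n,\dots,1\}$. Let $\mu$ be the counting measure of the labeled records, and put $A_q=\{(x,\theta):\theta\le q(x)\}$. By Bernstein's inequality, with probability $1-1/n$ every $\mu(A_q)$ is within $\tilde O(\sqrt\tau)$ of $\sum_xq(x)$. In that case all these counts are at most a public integer $\tau'$ with $\tau\le\tau'\le\tilde O(\tau)$. It suffices to estimate them privately for every fixed choice of labels.

Let $k_0\ge1$ be the least power of two with $2k_0\tau'\ge n$. We run rounds $k=k_0,k_0/2,\dots,1$, which share the privacy budget equally. Round $k$ starts with a published set $W$ satisfying $\mu(W)\le2k\tau'$. Initially $W$ is the whole labeled universe. A sequence $q_1,\dots,q_k$ determines sets
$$W_0=W,\qquad D_i=W_{i-1}\cap A_{q_i},\qquad W_i=W_{i-1}\setminus D_i.$$

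**Fitting.** Truncate the records in $W$ in index order, or pad them with a dummy record, to exactly $2k\tau'$ records. Neighboring inputs give multisets that differ by at most one replacement. With half of the round's budget, apply Theorem 3.1 to the queries $\frac12(1+\sum_i\pm\mathbf 1_{D_i})$, over all sequences and signs. There are at most $(2|\mathcal Q|)^k$ such queries. We obtain a measure $\nu$ such that every sequence satisfies
$$\sum_{i=1}^k|(\mu-\nu)(D_i)|\le k\eta,\qquad\eta=\tilde O(\sqrt{\tau/\varepsilon}).$$

**Selecting.** Spend the other half on $k+1$ calls to the exponential mechanism. First choose $q_1,\dots,q_k$ in order, where $q_i$ approximately maximizes $|(\mu-\nu)(W_{i-1}\cap A_q)|$. Then choose an index $i$ that approximately minimizes $|(\mu-\nu)(D_i)|$. All scores have sensitivity one, so each choice loses $\tilde O(k/\varepsilon)$. The minimum in the last choice is at most $\eta$. Therefore
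$$\max_q|(\mu-\nu)(W_{i-1}\cap A_q)|\le\eta+\tilde O(k/\varepsilon).$$

**Updating.** Add $\nu(W_{i-1}\cap A_q)$ to the estimate for each $q$, and replace $W$ by $D_1\cup\dots\cup D_{i-1}$. The new set has mass at most $(k-1)\tau'$, as the next round requires. It is empty when $k=1$.

Privacy holds on all inputs by composition. For accuracy, take a union bound over all calls, sum over the $O(\log n)$ rounds, and use $k_0\le1+n/\tau$. ∎

### 6.3 The Data Structure

Round the data and queries to a $1/n$-net $U\subset B$ of size $O(n^d)$. This changes every answer by $O(1)$.

> **Algorithm 1: Distance queries for an arbitrary norm.** Each of Steps 1–4 has privacy parameter $\varepsilon/4$.
>
> 1. Use Lemma 5.1 to estimate $\sum_{x\in X}N_T(y-x)$ for all $y\in U$.
> 2. Apply Theorem 3.1 with $\beta=1/(3n)$ to the queries $\Phi(y-\cdot)/6$, for $y$ in a $1/n$-net of $2B$. Put $S=\mathbb E_{x\sim\hat p}\,\Phi(\cdot-x)$. Compute anchors $Y$ and weights from Lemma 6.1, with $s=1$ and $k=m$.
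> 3. Use Lemma 5.1 to estimate $\sum_{x\in X}G(p-x)$ for all $p\in Y$.
> 4. Apply Lemma 6.3 to the positive and negative parts of $r_y/a$ for all $y\in U$, with $\tau=Cn\,m^{1/(d-1)-2/d}\log n$ for a large constant $C$.
> 5. For each $y\in U$, insert the estimates into the identity
> $$F_X(y)=\sum_{x\in X}N_T(y-x)+\sum_{p\in Y}\lambda_{y,p}\sum_{x\in X}G(p-x)-\sum_{x\in X}r_y(x).$$
> Clip the results to $[0,2n]$ and publish them as a table.

**Theorem 6.4.** *For $d\ge4$ and every norm, Algorithm 1 is $\varepsilon$-DP and has uniform error $\tilde O(Rm^{\rho_d}/\varepsilon)$.*

*Proof.* The anchors and weights depend on the data only through $\hat p$, so privacy follows from adaptive composition.

Step 1 has expected maximum error $\tilde O(T^\kappa/\varepsilon)=\tilde O(m^{\rho_d}/\varepsilon)$, by Theorem 4.2 and (6). Step 3 has the same error for every possible $Y$, by Lemma 6.2.

With probability $1-O(1/n)$, the function $S$ is within $O(m^{-1/2}\log n)$ of $\frac1n\sum_{x\in X}\Phi(\cdot-x)$ throughout $2B$. Since $d\ge4$, we have $m^{-1/2}\le m^{-2/d}$. Then (7) and Lemma 6.1 give, for every $y\in U$,
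$$\sum_{x\in X}|r_y(x)|\le n\big(J_yS+O(m^{-1/2}\log n)\big)\lesssim nm^{-2/d}\log n.$$
So the hypothesis of Lemma 6.3 holds in Step 4. With probability $1-O(1/n)$, that step contributes error
$$a\cdot\tilde O\Big(\sqrt{\tau/\varepsilon}+\frac n{\varepsilon\tau}\Big)=\frac1\varepsilon\,\tilde O\Big(m^{\frac12-\frac1d-\frac1{2(d-1)}}+m^{\frac2d-\frac2{d-1}}\Big)=\tilde O(m^{\rho_d}/\varepsilon).$$
Because of clipping, the failure events add only $O(1)$ to the expectation. ∎

**Remark 6.5** (Computation). A query is one table lookup. The only object of superpolynomial size in either construction is the query family in the fitting step of Lemma 6.3. Under approximate DP it can be avoided. Theorem 3.1 of Ghazi et al. (2025) estimates the counts $\mu(A_q)$ with relative error $\zeta$ and additive error $\tilde O(\operatorname{polylog}(1/\delta)/(\zeta\varepsilon))$, and one takes $\zeta\asymp(\varepsilon\tau)^{-1/2}$.

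## 7 Lower Bounds for Distance Queries

**Theorem 7.1.** *Let $d\ge4$ and $\delta\le\varepsilon/10^4$. For every sufficiently large $m=\varepsilon n$, there is a norm on $\mathbb R^d$ for which every $(\varepsilon,\delta)$-DP data structure has per-query error $\Omega(Rm^{\rho_d}/\varepsilon)$. Moreover, one fixed norm forces per-query error $\Omega(Rm^{\rho_d}/(\varepsilon\log^4m))$ for all sufficiently large $m$.*

We place the data in $Q_0=[-\frac12,\frac12]^d$ and the queries in $Q_1=Q_0+(0,\dots,0,2)$. Our norms satisfy $N\asymp|\cdot|$, so both cubes lie in an $N$-ball of radius $O(1)$. General $R$ follows by scaling.

For a function $f$, let $\mathcal K_f:L_2(Q_0)\to L_2(Q_1)$ be the operator with kernel $f(y-x)$. Let $\operatorname{tail}_l(f)$ be its Hilbert–Schmidt distance from the operators of rank at most $l$. Then
$$\operatorname{tail}_{2l}(f-f')\le\operatorname{tail}_l(f)+\operatorname{tail}_l(f').\tag{8}$$

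The following is a form of the standard spectral lower bound.

**Lemma 7.2.** *If $l\le\varepsilon n$ and $\delta\le\varepsilon/10^4$, every $(\varepsilon,\delta)$-DP data structure for $N$ has per-query error $A\gtrsim\sqrt l\operatorname{tail}_l(N)/\varepsilon$.*

*Proof.* Let $\Delta=\operatorname{tail}_l(N)>0$. For every subspace of $L_2(Q_1)$ of dimension at most $l$, some function $N(\cdot-x)$ with $x\in Q_0$ is at distance at least $\Delta$ from it. So we can choose $x_0,\dots,x_l$ greedily such that each $f_i=N(\cdot-x_i)$ with $i\ge1$ is at distance at least $\Delta$ from the span of its predecessors. The orthonormal Gram–Schmidt vectors $e_i$ then satisfy $\langle f_i-f_0,e_i\rangle\ge\Delta$.

Let $s=\lfloor1/\varepsilon\rfloor$. For $b\in\{0,1\}^l$, let $X_b$ contain $sb_i$ copies of $x_i$ for each $i\ge1$, with all other records at $x_0$.

Let $\hat F$ be the pointwise median of five independent releases. By Markov's inequality, $\Pr[|\hat F(y)-F_X(y)|>uA]\le10u^{-3}$. Hence $\mathbb E\|\hat F-F_X\|_{L_2(Q_1)}^2\lesssim A^2$.

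By composition and group privacy, flipping $b_i$ gives two laws of $\hat F$ that are $(5,0.1)$-indistinguishable. Their total variation distance is therefore bounded away from $1$. The flip moves $\langle F_{X_b},e_i\rangle$ by at least $s\Delta$. So for uniformly random $b$,
$$\mathbb E\langle\hat F-F_{X_b},e_i\rangle^2\gtrsim s^2\Delta^2.$$
Summing over $i$ and applying Bessel's inequality gives $A^2\gtrsim ls^2\Delta^2$. ∎

**Lemma 7.3.** *For every sufficiently large $m$, there are norms $N,N'\asymp|\cdot|$ and an integer $l\le m$ with $l\asymp m$ such that $\operatorname{tail}_{2l}(N-N')\gtrsim m^{\rho_d-1/2}$.*

*Proof.* Put $D=d-1$ and
$$k=m^{1/d},\qquad r=k^{-1/D},\qquad a=r/k=r^d,\qquad h=a\,r^{(d-2)/2}=m^{\rho_d-1/2}.$$

**Step 1: caps and chips.** Let $\mathcal C=4r\mathbb Z^D\cap[-\frac18,\frac18]^D$, so that $|\mathcal C|\asymp k$. For $c\in\mathcal C$, the function $L_c(w)=|w|^2-|w-c|^2$ is affine on $\mathbb R^D$. Define the convex function
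$$\phi(w)=\max\Big\{|w|^2,\ \max_{c\in\mathcal C}L_c(w)+r^2\Big\}.$$

Let $\Theta$ be a maximal $(3\sqrt a/r)$-separated subset of the unit sphere of $\mathbb R^D$. The rim points $p=c+r\theta$, with $c\in\mathcal C$ and $\theta\in\Theta$, are $3\sqrt a$-separated. There are $O(k(r/\sqrt a)^{d-2})$ of them.

For a rim point $p$, set $\ell_p(w)=L_c(w)+r\langle\theta,w-c\rangle$. Writing $e=w-p$, we have
$$\phi(w)-\ell_p(w)\ge\max\{r\langle\theta,e\rangle+|e|^2,\ -r\langle\theta,e\rangle\},$$
with equality when $|e|\le r$. So the chip $\psi_p=(\ell_p+a-\phi)_+$ takes values in $[0,a]$ and satisfies:

- $\psi_p$ is supported in $\{|\langle\theta,e\rangle|\le1/k,\ |e|\le\sqrt{2a}\}$;
- $\psi_p\ge a/2$ on $\{|\langle\theta,e\rangle|\le1/(4k),\ |e|\le\sqrt a/2\}$.

Since $1/k\le\sqrt a$, both sets have volume $\asymp v:=a^{(d-2)/2}/k$. Note that $av=h/\sqrt m$.

The chips have disjoint supports. Hence, for every set $I$ of rim points, the function
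$$\phi_I=\phi+\sum_{p\in I}\psi_p=\max\Big\{\phi,\ \max_{p\in I}\ell_p+a\Big\}$$
is convex.

**Step 2: passing to norms.** Write $z=(z',z_d)\in\mathbb R^D\times\mathbb R$. Let $\ell$ range over the affine functions that support $\phi_I$ at points of $[-1,1]^D$. Their coefficients are $O(1)$. So there is a constant $M$, independent of $I$, with $M+\ell\ge\sqrt d$ on that cube. Each expression $z_d(M+\ell(z'/z_d))$ is a linear form in $z$. Thus
$$N_I(z)=\max\Big\{|z|,\ \sup_\ell\big|z_d(M+\ell(z'/z_d))\big|\Big\}$$
is a norm comparable to $|\cdot|$. On $Q_1-Q_0=[-1,1]^D\times[1,3]$ it equals $z_d(M+\phi_I(z'/z_d))$. On that box we therefore have
$$\Psi:=N_I-N_{I^c}=\sum_p\pm\Psi_p,\qquad\Psi_p(z)=z_d\,\psi_p(z'/z_d),$$
where $I$ determines the signs.

Let $\chi\le1$ be the density of $y-x$ for independent uniform $x\in Q_0$ and $y\in Q_1$. It is at least $2^{-d}$ on $Q_1$. The chips lie in $[-\frac15,\frac15]^D$, so the part of $\operatorname{supp}\Psi_p$ with $\frac32\le z_d\le\frac52$ lies in $Q_1$. Consequently
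$$\int\chi\Psi_p\gtrsim av=\frac h{\sqrt m},\qquad\|\mathcal K_\Psi\|_{HS}^2=\int\chi\Psi^2\lesssim a^2v\,k\,(r/\sqrt a)^{d-2}=h^2.\tag{9}$$

**Step 3: the chips reach many frequencies.** Let $\beta=1/33$, and define $\Omega=\bigcup_{c\in\mathcal C}\Omega_c$, where
$$\Omega_c=\big\{\xi:\ 0<|\xi'|\le\beta k,\ \ \big|\xi_d+r|\xi'|+\langle\xi',c\rangle\big|\le\beta\big\}.$$
Given $\xi\in\Omega_c$, let $u=\xi'/|\xi'|$, choose $\theta\in\Theta$ within $3\sqrt a/r$ of $u$, and put $p=c+r\theta$. For $w=p+e$ in the support of $\psi_p$,
$$|\langle\xi',w\rangle+\xi_d|\le\beta+\beta k\Big(\frac r2|u-\theta|^2+|\langle\theta,e\rangle|+|u-\theta||e|\Big)\le11\beta.$$
Hence $|\langle\xi,z\rangle|\le1$ on the support of $\chi\Psi_p$. Since $\chi\Psi_p\ge0$, (9) gives $|\widehat{\chi\Psi_p}(\xi)|\gtrsim h/\sqrt m$, where $\hat f(\xi)=\int f(z)e^{-i\langle\xi,z\rangle}dz$.

Now choose $I$ uniformly at random. Conditioning on all signs except that of $p$ shows
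$$\mathbb E|\widehat{\chi\Psi}(\xi)|\gtrsim h/\sqrt m\qquad\text{for every }\xi\in\Omega.\tag{10}$$

We bound $\operatorname{vol}\Omega$ by the second-moment argument from Kaufman's proof of Marstrand's projection theorem. Each $\Omega_c$ has volume $\asymp k^D$. For $c\ne c'$, a point of $\Omega_c\cap\Omega_{c'}$ satisfies $|\langle\xi',c-c'\rangle|\le2\beta$, so the intersection has volume $O(k^{D-1}/|c-c'|)$. Since $\mathcal C$ is a grid in dimension $D\ge2$, we have $\sum_{c\ne c'}|c-c'|^{-1}\lesssim k^2$. By Cauchy–Schwarz,
$$\operatorname{vol}\Omega\ge\frac{(\sum_c\operatorname{vol}\Omega_c)^2}{\sum_{c,c'}\operatorname{vol}(\Omega_c\cap\Omega_{c'})}\gtrsim k^d=m.$$
Together with (10), this lets us fix $I$ with $\int_\Omega|\widehat{\chi\Psi}|\gtrsim h\sqrt m$.

**Step 4: singular values.** The set $\Omega$ lies in a ball of radius $O(k)$. Averaging over cosets of $2\pi\mathbb Z^d$ gives a set $\Xi$ of $O(m)$ frequencies in a single coset with
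$$\sum_{\xi\in\Xi}|\widehat{\chi\Psi}(\xi)|\gtrsim h\sqrt m.$$
The exponentials $e_\xi=e^{i\langle\xi,\cdot\rangle}$ with $\xi\in\Xi$ are orthonormal on both cubes, and $\langle\mathcal K_\Psi e_\xi,e_\xi\rangle=\widehat{\chi\Psi}(\xi)$. By Ky Fan's principle, the largest $|\Xi|$ singular values of $\mathcal K_\Psi$ sum to $\gtrsim h\sqrt m$.

By (9), the largest $2l$ singular values sum to $O(h\sqrt l)$. For $l=\lfloor c_0m\rfloor$ with $c_0$ a small constant, this is at most half of the previous sum. The other $O(m)$ values therefore sum to $\gtrsim h\sqrt m$, and their squares sum to $\gtrsim h^2$. Thus $\operatorname{tail}_{2l}(\Psi)\gtrsim h$. ∎

*Proof of Theorem 7.1.* By (8), one of the two norms in Lemma 7.3 has $\operatorname{tail}_l\gtrsim m^{\rho_d-1/2}$. Lemma 7.2 then gives the first claim.

For the second claim, apply Lemma 7.3 with $m=2^j$ for each $j\ge j_0$, obtaining $N_j,N_j',l_j$. Put $h_j=2^{j(\rho_d-1/2)}$. With independent uniform $\omega_j\in[0,1]$, define the norm
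$$N_\omega=\sum_{j\ge j_0}j^{-2}\big(\omega_jN_j+(1-\omega_j)N_j'\big).$$
Call $j$ bad if $\operatorname{tail}_{l_j}(N_\omega)<c_1j^{-4}h_j$. Fix all coordinates except $\omega_j$. By (8), two values of $\omega_j$ that both make $j$ bad differ by $O(c_1j^{-2})$. So $j$ is bad with probability $O(c_1j^{-2})$.

If $c_1$ is a small constant, a union bound gives an $\omega$ with no bad index. For this norm, apply Lemma 7.2 with $l=l_j$ and $j=\lfloor\log_2m\rfloor$. ∎

## 8 Conclusion

We have determined the worst-case error of private distance queries over all norms in fixed dimension, up to constants for $d\le3$ and up to logarithmic factors for $d\ge4$. Three questions remain open. Our pure-DP algorithm for $d\ge4$ does not run in polynomial time, and we do not give one that does. We have not tracked how the constants grow with $d$. Finally, the hard norms are built for the purpose, and it would be interesting to know whether a familiar norm, such as a matrix norm, attains the exponent $\rho_d$.

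## References

- S. Arya, G. da Fonseca, D. Mount. Polytope approximation and the Mahler volume. SODA 2012.
- A. Backurs, Z. Lin, S. Mahabadi, S. Silwal, J. Tarnawski. Efficiently computing similarities to private datasets. ICLR 2024.
- E. Bronshtein, L. Ivanov. The approximation of convex sets by polyhedra. Siberian Math. J., 1975.
- S. Bubeck, R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. COLT 2015.
- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC 2020.
- J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.
- B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, S. Sachdeva. PREM: Privately answering statistical queries with relative error. arXiv:2502.14809, 2025.
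- M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.
- L. Hörmander. *The Analysis of Linear Partial Differential Operators I*, Section 1.4. Springer, 1983.
- Z. Huang, A. Roth. Exploiting metric structure for efficient private query release. SODA 2014.
- A. Kalai, S. Vempala. Simulated annealing for convex optimization. Math. Oper. Res., 2006.
- N. Kalton, A. Koldobsky, V. Yaskin, M. Yaskina. The geometry of $L_0$. Canad. J. Math., 2007.
- R. Kaufman. On Hausdorff dimension of projections. Mathematika, 1968.
- B. Klartag. On convex perturbations with a bounded isotropic constant. GAFA, 2006.
- T. Lee, A. Shraibman, R. Špalek. A direct product theorem for discrepancy. CCC 2008.
- E. Liu, J. Y.-C. Hu, A. Reneau, Z. Song, H. Liu. Differentially private kernel density estimation. arXiv:2409.01688, 2024.
- S. Muthukrishnan, A. Nikolov. Optimal private halfspace counting via discrepancy. STOC 2012.
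- M. Naszódi, S. Taschuk. On the transversal number and VC-dimension of families of positive homothets of a convex body. Discrete Math., 2010.
- A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC 2013.
- Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721, 2026.
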